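\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\opt}{S^{\ast}}
\newcommand{\gr}{S^{\mathrm{G}}}

\title{Optimality of the Greedy Algorithm for Augmentable Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study cardinality-constrained maximization of monotone
$\gamma$-$\alpha$-augmentable functions. Disser and Weckbecker showed that the
greedy algorithm has approximation ratio exactly
$\frac{\alpha}{\gamma}\cdot\frac{\e^{\alpha}}{\e^{\alpha}-1}$ on the larger class of
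\emph{weakly} $\gamma$-$\alpha$-augmentable functions, and asked for a matching
lower bound without the weakening. We prove this lower bound for all parameters and
for all efficient algorithms: a better constant requires $2^{\Omega(n)}$ value
queries and, on explicitly given instances, cannot be achieved in polynomial time
unless $\mathrm{P}=\mathrm{NP}$. For every fixed cardinality and every integer
$\ell\geq0$, we also determine the best ratio achievable with $O(n^{\ell+1})$
queries. We then replace the linear inequality behind augmentability by a nonlinear
\emph{augmentation rule}. For every such rule, we determine the ratio of the greedy
algorithm at large cardinalities from the least solution of a functional inequality
in one variable, and we show that this ratio is again best possible.
\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\[
\max\{f(X)\mid X\subseteq U,\ |X|\leq k\},
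\]
where $U$ is a set of $n\geq k$ elements and $f\colon2^{U}\to\R_{\geq0}$ is monotone.
We write $\opt_k$ for an optimum solution. Unless stated otherwise, algorithms
access $f$ through value queries. The \emph{greedy algorithm} starts from
$\gr_0=\emptyset$ and obtains $\gr_{i+1}$ from $\gr_i$ by adding a new element that
increases~$f$ the most, with ties broken adversarially.

We say that an algorithm \emph{guarantees the fraction} $\rho$ on a class of
functions at cardinality~$k$ if, for every $f$ in the class, it returns a feasible
set of expected value at least $\rho f(\opt_k)$. If no cardinality is mentioned, the
guarantee refers to all cardinalities. The \emph{approximation ratio} is the
reciprocal of the largest fraction that is guaranteed.

For a given class of objectives, we would like to know the ratio of the greedy
algorithm, and whether any efficient algorithm does better. Both answers are
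classical for monotone submodular functions. The ratio is
$\frac{\e}{\e-1}$~\cite{NWF}, and it cannot be improved with polynomially many
queries~\cite{NW} or, for explicit coverage functions and assuming
$\mathrm{P}\neq\mathrm{NP}$, in polynomial time~\cite{Feige}.

Disser and Weckbecker~\cite{DW} combined two relaxations of submodularity, the
submodularity ratio of Das and Kempe~\cite{DK} and the $\alpha$-augmentability of
Bernstein et al.~\cite{BDGH}, into a single notion. To state it, call $(X,Y)$ a
\emph{pair} if $X,Y\subseteq U$ are disjoint and $Y\neq\emptyset$, and let
\[
\Delta_f(X,Y):=\max_{y\in Y}f(X\cup\{y\})-f(X).
\]

\begin{defn}[\cite{DW}]
Let $\gamma\in(0,1]$ and $\alpha\geq\gamma$. A monotone function $f$ is
\emph{$\gamma$-$\alpha$-augmentable} if every pair $(X,Y)$ satisfies
\begin{equation}\label{eq:aug}
|Y|\cdot\Delta_f(X,Y)\geq\gamma f(X\cup Y)-\alpha f(X).
\end{equation}
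We denote the class of these functions by $\F_{\gamma,\alpha}$.\footnote{In~\cite{DW},
$Y$ may intersect $X$. For monotone functions this gives the same class, as one sees
by passing to $Y\setminus X$. As in~\cite{DW}, we do not require $f(\emptyset)=0$.}
\end{defn}

The class $\F_{1,1}$ contains the monotone submodular functions,
$\F_{\gamma,\gamma}$ contains the monotone functions whose submodularity ratio over
all pairs is at least $\gamma$, and $\F_{1,\alpha}$ consists of the monotone
$\alpha$-augmentable functions. The larger class $\tilde\F_{\gamma,\alpha}$ of
\emph{weakly} $\gamma$-$\alpha$-augmentable functions imposes~\eqref{eq:aug} only
for the greedy solutions $X=\gr_i$, up to the first one that no single element
improves. The main theorem of~\cite{DW} states that the greedy algorithm has
approximation ratio exactly $1/\rho^\ast$ on $\tilde\F_{\gamma,\alpha}$, where
\[
\rho^\ast:=\frac{\gamma}{\alpha}\bigl(1-\e^{-\alpha}\bigr).
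\]

The lower bound in this theorem concerns one algorithm, on a class defined in terms
of that algorithm. Two problems are posed in~\cite{DW}. One is to prove a tight lower
bound on $\F_{\gamma,\alpha}$ itself, which was known for $\gamma=1$~\cite{DW} and
for $\alpha=\gamma$~\cite{Bian,HFWK}. The other is to capture more greedily
approximable objectives by a condition that does not mention greedy solutions.

\paragraph{Our results.}
Our main result solves the first problem and extends the lower bound to all
efficient algorithms (cf.~Corollary~\ref{cor:greedy} and Sections~\ref{sec:hiding}
and~\ref{sec:coverage}). If $U$ is a family of subsets of a finite set $W$, its
\emph{coverage function} is $c(S):=|\bigcup_{A\in S}A|/|W|$. We call $c$
\emph{$\delta$-fine} if $|A|\leq\delta|W|$ for all $A\in U$.

\begin{thm}\label{thm:main}
Let $\gamma\in(0,1]$, $\alpha\geq\gamma$, and $\varepsilon>0$.
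\begin{enumerate}
\item[(i)] On $\F_{\gamma,\alpha}$, the greedy algorithm has approximation ratio
exactly $1/\rho^\ast=\frac{\alpha}{\gamma}\cdot\frac{\e^{\alpha}}{\e^{\alpha}-1}$.
\item[(ii)] Every randomized algorithm that guarantees the fraction
$\rho^\ast+\varepsilon$ on $\F_{\gamma,\alpha}$ makes $2^{\Omega(n)}$ queries in the
worst case.
\item[(iii)] There are $\delta>0$ and an explicit function $h\colon[0,1]\to[0,1]$
such that $h\circ c\in\F_{\gamma,\alpha}$ for all $\delta$-fine coverage
functions~$c$ and, unless $\mathrm{P}=\mathrm{NP}$, no deterministic polynomial-time
algorithm that is given the set family guarantees the fraction
$\rho^\ast+\varepsilon$ on these objectives.
\end{enumerate}
\end{thm}

To our knowledge, optimality of the greedy algorithm among polynomial-query
algorithms was known only for $\alpha=\gamma$, by Harshaw et al.~\cite{HFWK}. For
$\alpha>\gamma$, their result gives the lower bound
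$\frac{\e^{\gamma}}{\e^{\gamma}-1}$ by inclusion, whereas the true bound grows
linearly in $\alpha$. For $2$-augmentable functions, for instance, the lower bound
rises from about $1.58$ to the tight value of about $2.31$.

Behind parts (i) and (ii) is an exact result for each cardinality. Following
Nemhauser and Wolsey~\cite{NW}, the \emph{$\ell$-seeded greedy algorithm} completes
every set of $\ell$ elements greedily to a set of $k$ elements and returns the best
outcome. For $\ell=0$ it is the greedy algorithm, and for $\ell=k-1$ it finds an
optimum. With $x_+:=\max\{x,0\}$, let
\[
\lambda_m:=\Bigl(1-\frac{\alpha}{m}\Bigr)_{+}
\qquad\text{and}\qquad
\rho_{k,\ell}:=\frac{\gamma}{\alpha}
\Bigl(1-\lambda_{k-\ell}^{\,k-\ell}\prod_{i=0}^{\ell-1}\lambda_{k-i}\Bigr).
\]

\begin{thm}\label{thm:tradeoff}
Let $\gamma\in(0,1]$, $\alpha\geq\gamma$, $0\leq\ell\leq k-2$, and $\varepsilon>0$.
On $\F_{\gamma,\alpha}$ at cardinality $k$, the $\ell$-seeded greedy algorithm
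guarantees the fraction $\rho_{k,\ell}$ with at most $kn^{\ell+1}$ queries. If a
randomized algorithm guarantees the fraction $\rho_{k,\ell}+\varepsilon$ with at
most $Q$ queries on ground sets of size~$n$, then
\[
Q+1\geq\frac{\varepsilon}{2}
\Bigl(\frac{\varepsilon(\ell+2)n}{2\e k^{2}}\Bigr)^{\ell+2}.
\]
\end{thm}

Thus, for fixed $k$, the $\ell$-seeded greedy algorithm has the best ratio among all
algorithms with $o(n^{\ell+2})$ queries. For $\gamma=\alpha=1$, the value
$\rho_{k,\ell}$ is the one found in~\cite{NW} for submodular functions.

To address the second problem, we allow the guaranteed progress to depend
nonlinearly on $f(X)$, $f(X\cup Y)$, and $|Y|$.

\begin{defn}\label{def:rule}
An \emph{augmentation rule} is a sequence $T=(T_m)_{m\geq1}$ of continuous,
positively homogeneous functions $T_m(u,v)$, defined for $0\leq u\leq v$, such that
\begin{enumerate}
\item[(R1)] $u\leq T_m(u,v)\leq u+\frac{v-u}{m}$;
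\item[(R2)] $T_m(u,v)$ is non-decreasing in $u$ and $v$, and non-increasing in $m$;
\item[(R3)] for all integers $m,r\geq1$, the recursion $u_0:=u$,
$u_{i+1}:=T_{mr-i}(u_i,v)$ yields $u_r\geq T_m(u,v)$.
\end{enumerate}
A monotone function $f$ is \emph{$T$-augmentable}, written $f\in\F_T$, if every pair
$(X,Y)$ satisfies
\[
\max_{y\in Y}f(X\cup\{y\})\geq T_{|Y|}\bigl(f(X),f(X\cup Y)\bigr).
\]
\end{defn}

By (R1), a rule asks for no more than submodularity provides. By (R3), it promises
at least as much for $r$ steps towards a set of $mr$ elements as for one step towards
a set of $m$ elements. The approximability of $\F_T$ turns out to be governed by a
problem in one variable.

\begin{defn}
A \emph{profile} of $T$ is a non-decreasing function $h\colon[0,\infty)\to[0,1]$
with $h(1)=1$ and
\begin{equation}\label{eq:profile}
h(z+\delta)\geq T_m\bigl(h(z),h(z+m\delta)\bigr)
\qquad\text{for all }z,\delta\geq0\text{ and all integers }m\geq1.
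\end{equation}
\end{defn}

\begin{thm}\label{thm:rules}
Every augmentation rule $T$ has a pointwise least profile $h_T$. Let
\[
\rho_T:=h_T(1-1/\e),
\]
and let $\varepsilon>0$.
\begin{enumerate}
\item[(i)] The largest fraction that the greedy algorithm guarantees on $\F_T$ at
cardinality $k$ converges to $\rho_T$ as $k\to\infty$. Its approximation ratio over
all cardinalities is finite if and only if $T_2(0,1)>0$.
\item[(ii)] Every randomized algorithm that guarantees the fraction
$\rho_T+\varepsilon$ on $\F_T$ at all sufficiently large cardinalities makes
$2^{\Omega(n)}$ queries in the worst case.
\item[(iii)] We have $h_T\circ c\in\F_T$ for every coverage function $c$. Unless
$\mathrm{P}=\mathrm{NP}$, no deterministic polynomial-time algorithm that is given
the set family guarantees the fraction $\rho_T+\varepsilon$ on these objectives.
\end{enumerate}
\end{thm}

Every class $\F_{\gamma,\alpha}$ lies in a class $\F_T$ with $\rho_T=\rho^\ast$.
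Other rules capture the objective $|X|^2$, which is the example given in~\cite{DW}
of a greedily approximable objective that escapes weak
$\gamma$-$\alpha$-augmentability (cf.~Propositions~\ref{prop:linear}
and~\ref{prop:power}). The usual analysis of the greedy algorithm, which applies the
defining inequality once per step, does not suffice for part~(i). It can be off by
an arbitrarily large factor (cf.~Proposition~\ref{prop:local}).

\paragraph{Related Work.}
Partial enumeration, and the idea of hiding an optimum in a function that depends
only on $|S|$ as long as $S$ contains few optimal elements, are due to Nemhauser and
Wolsey~\cite{NW}. Vondr\'ak~\cite{Vondrak} developed a general form of the hiding
argument for submodular problems. Harshaw et al.~\cite{HFWK} and
Sakaue~\cite{Sakaue} proved query lower bounds in terms of the submodularity ratio.
We use the standard hiding argument, and our contribution to it is the family of
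hard functions. Our computational lower bounds rest on the gap theorem of
Feige~\cite{Feige}. Barman, Fawzi, and Ferm\'e~\cite{BFF} obtained tight hardness
for objectives that apply a concave function to the number of times each point is
covered, while we transform the total coverage.

Refined analyses of the greedy algorithm are available in terms of
curvature~\cite{Bian,NPA} and, for submodular functions, sharpness~\cite{PST}. Its
behavior for bounded submodularity ratio under matroid constraints was recently
studied in~\cite{WF,ZFCQT}. A different line of work drops efficiency and asks for
one ordering of $U$ that is good at all cardinalities~\cite{BDGH,DW25}. In that
setting, Bienkowski et al.~\cite{BBBCDL} beat the greedy algorithm on submodular
functions. Ordering a target set greedily is a tool in~\cite{NW,BBBCDL}, and it is
also the starting point of Section~\ref{sec:rules}.

\section{$\gamma$-$\alpha$-Augmentability, Queries, and Coverage}\label{sec:linear}

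This section contains the proofs of Theorems~\ref{thm:main} and~\ref{thm:tradeoff}.
Throughout, $\gamma\in(0,1]$ and $\alpha\geq\gamma$ are fixed. We will repeatedly
use that
\begin{equation}\label{eq:easy}
\gamma v-\alpha u\leq\gamma(v-u)\leq v-u\qquad\text{for }0\leq u\leq v.
\end{equation}
We begin with the algorithmic half of Theorem~\ref{thm:tradeoff}.

\begin{prop}\label{prop:upper}
For $0\leq\ell\leq k-2$, the $\ell$-seeded greedy algorithm makes at most
$kn^{\ell+1}$ queries and guarantees the fraction $\rho_{k,\ell}$ on
$\F_{\gamma,\alpha}$ at cardinality $k$.
\end{prop}

\begin{proof}
There are at most $n^\ell$ seeds, and each requires at most $kn$ queries. Let $O$ be
an optimum solution. By monotonicity and scaling, we may assume $|O|=k$ and $f(O)=1$.
Define the deficit $D(X):=(1-\frac{\alpha}{\gamma}f(X))_+$. We claim that, whenever
$1\leq|O\setminus X|\leq m$, some $y\in O\setminus X$ satisfies
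$D(X\cup\{y\})\leq\lambda_mD(X)$. For $D(X)=0$, this follows from monotonicity.
Otherwise, \eqref{eq:aug} gives
$\Delta_f(X,O\setminus X)\geq(\gamma-\alpha f(X))/m=\gamma D(X)/m$, which implies
the claim.

Applying the claim with $m=k,\dots,k-\ell+1$, we find $Z\subseteq O$ with $|Z|=\ell$
and $D(Z)\leq\prod_{i=0}^{\ell-1}\lambda_{k-i}$. Each of the $k-\ell$ greedy steps
from the seed $Z$ starts at a set $X$ with $1\leq|O\setminus X|\leq k-\ell$, and
hence multiplies the deficit by at most $\lambda_{k-\ell}$. The statement follows
because $f\geq\frac{\gamma}{\alpha}(1-D)$.
\end{proof}

\subsection{A Critical Family of Functions}

We now construct functions on which this analysis is tight. Their value stays small
until the last element of the optimum is added, and then jumps to~$1$.
Condition~\eqref{eq:aug} permits such a jump, because it asks for no progress from a
set of value at least $\gamma/\alpha$.

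Fix $0\leq\ell\leq k-2$, let $K:=k-\ell$, and define the non-decreasing function
\[
g(s):=\frac{\gamma}{\alpha}\Bigl(1-\prod_{i=0}^{s-1}\lambda_{k-\min\{i,\ell\}}\Bigr)
\quad\text{if }K>\alpha,
\qquad
g(s):=\frac{\gamma}{\alpha}\quad\text{if }K\leq\alpha.
\]
In both cases, $g(k)=\rho_{k,\ell}$.

\begin{lem}\label{lem:critical}
For every $O\subseteq U$ with $|O|=k$, there is a function
$f_O\in\F_{\gamma,\alpha}$ with values in $[0,1]$ such that $f_O(O)=1$, and
$f_O(S)=g(|S|)$ whenever $|S\cap O|\leq\ell+1$.
\end{lem}

\begin{proof}
If $K\leq\alpha$, let $f_O(S):=1$ for $S\supseteq O$ and $f_O(S):=\gamma/\alpha$
otherwise. Then the right-hand side of~\eqref{eq:aug} is never positive, and we are
done.

Now let $K>\alpha$ and $b:=\max\{1,\lceil\alpha\rceil-1\}$. We have
$\alpha\leq b+1\leq K$, and $b<\alpha$ if $b\geq2$. Define
\[
D(S):=\prod_{i=0}^{|S|-1}\lambda_{k-\min\{i,\ell\}}\cdot
\prod_{i=\ell}^{|S\cap O|-1}\frac{\lambda_{k-i}}{\lambda_K},
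\qquad
f_O(S):=\begin{cases}
1,&\text{if }O\subseteq S,\\
\gamma/b,&\text{if }0<|O\setminus S|<b,\\
\frac{\gamma}{\alpha}(1-D(S)),&\text{if }|O\setminus S|\geq b.
\end{cases}
\]
The middle case occurs only for $\alpha>2$. If $|S\cap O|\leq\ell+1$, then the second
product equals~$1$ and $|O\setminus S|\geq K-1\geq b$, so $f_O(S)=g(|S|)$.

Distinguishing between $|S\cap O|<\ell$ and $|S\cap O|\geq\ell$, we obtain, for
$y\notin S$,
\begin{equation}\label{eq:step}
D(S\cup\{y\})=\lambda_{d(S,y)}D(S),\qquad
d(S,y):=\begin{cases}
k-\min\{|S|,\ell\},&\text{if }y\notin O,\\
\min\bigl\{k-\min\{|S|,\ell\},\,|O\setminus S|\bigr\},&\text{if }y\in O.
\end{cases}
\end{equation}
In particular, $D$ is non-increasing with values in $[0,1]$. Since
$\gamma/\alpha\leq1$, and $\gamma/\alpha\leq\gamma/b\leq1$ for $b\geq2$, the function
$f_O$ is monotone.

It remains to verify~\eqref{eq:aug}. Fix a pair $(X,Y)$ and abbreviate $m:=|Y|$,
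$u:=f_O(X)$, $v:=f_O(X\cup Y)$, and $\Delta:=\Delta_{f_O}(X,Y)$. If
$|O\setminus X|<b$, then $u\geq\gamma/\alpha$ and there is nothing to prove. We
therefore assume $|O\setminus X|\geq b$, so that $\alpha u=\gamma(1-D(X))$.

First, suppose that $|O\setminus X|=b$ and $Y\cap O\neq\emptyset$. If $b=1$ or
$O\nsubseteq X\cup Y$, then one element of $Y\cap O$ already raises the value to
$v$. Hence $\Delta=v-u$, and~\eqref{eq:easy} applies. Otherwise, $m\geq b\geq2$ and
\[
m\Delta\geq b\Bigl(\frac{\gamma}{b}-u\Bigr)\geq\gamma-\alpha u=\gamma v-\alpha u.
\]

In all remaining cases, $|O\setminus(X\cup\{y\})|\geq b$ for every $y\in Y$. Let
$d:=\min_{y\in Y}d(X,y)$. Then $d\geq\min\{K,b+1\}\geq\alpha$, and~\eqref{eq:step}
gives $\Delta=\gamma D(X)/d$. After division by $\gamma$,
inequality~\eqref{eq:aug} reads
\begin{equation}\label{eq:goal}
\frac{m}{d}D(X)\geq v-1+D(X).
\end{equation}
Because $(1-v)(1-D(X))\geq0$, the right-hand side is at most $vD(X)$. Thus,
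\eqref{eq:goal} holds whenever $m/d\geq v$. We distinguish three cases.

If $O\subseteq X\cup Y$, then $Y$ meets $O$ and $d\leq|O\setminus X|\leq m$, so
$m/d\geq1=v$.

If $0<|O\setminus(X\cup Y)|<b$, then $Y$ meets $O$ and
$d\leq|O\setminus X|\leq m+b-1\leq mb$, so $m/d\geq1/b\geq v$.

Finally, let $|O\setminus(X\cup Y)|\geq b$, and set $\beta:=\max\{1,\alpha\}$. Then
$v\leq\gamma/\alpha\leq1/\beta$, so we may assume $\beta m<d$. Add the elements of
$Y$ to $X$ one at a time. Each addition lowers each value $d(\cdot,y)$ by at most
one, and $\lambda_j$ is non-decreasing in $j$. Therefore,
\[
D(X\cup Y)\geq D(X)\prod_{i=0}^{m-1}\lambda_{d-i}
\geq D(X)\prod_{i=0}^{m-1}\Bigl(1-\frac{\beta}{d-\beta i}\Bigr)
=D(X)\Bigl(1-\frac{\beta m}{d}\Bigr).
\]
Using $u\leq1-D(X)$ and $\gamma\beta\leq\alpha$, we conclude that
\[
v-1+D(X)\leq v-u=\frac{\gamma}{\alpha}\bigl(D(X)-D(X\cup Y)\bigr)
\leq\frac{m}{d}D(X).\qedhere
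\]
\end{proof}

This already determines the behavior of the greedy algorithm.

\begin{cor}\label{cor:greedy}
For every $k\geq2$, the largest fraction that the greedy algorithm guarantees on
$\F_{\gamma,\alpha}$ at cardinality $k$ is
$\rho_{k,0}=\frac{\gamma}{\alpha}(1-\lambda_k^k)$. In particular,
Theorem~\ref{thm:main}(i) holds.
\end{cor}

\begin{proof}
The guarantee is Proposition~\ref{prop:upper}. For tightness, consider $f_O$ with
$\ell=0$ and $n\geq2k$. As long as the current solution avoids $O$, all remaining
elements are tied. The greedy algorithm may thus avoid $O$ for $k$ steps and obtain
$g(k)=\rho_{k,0}$. The last statement follows because $\lambda_k^k\leq\e^{-\alpha}$,
$\lambda_k^k\to\e^{-\alpha}$, and the greedy algorithm is optimal for $k=1$.
\end{proof}

\subsection{Hiding the Optimum}\label{sec:hiding}

Queries to large sets reveal $O$ from $f_O$. The following modification makes such
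queries useless.

\begin{lem}\label{lem:pad}
If $f\in\F_{\gamma,\alpha}$ and $\eta>0$, then $F(S):=\min\{1,f(S)+\eta|S|\}$ defines
a function in $\F_{\gamma,\alpha}$.
\end{lem}

\begin{proof}
Let $f'(S):=f(S)+\eta|S|$. Passing from $f$ to $f'$ increases the left-hand side
of~\eqref{eq:aug} by $\eta|Y|$ and, by~\eqref{eq:easy}, the right-hand side by at most
$\eta|Y|$. Hence $f'\in\F_{\gamma,\alpha}$. Now consider a pair $(X,Y)$. If
$f'(X\cup\{y\})\geq1$ for some $y\in Y$, then $\Delta_F(X,Y)=F(X\cup Y)-F(X)$,
and~\eqref{eq:easy} applies. Otherwise, the truncation leaves the left-hand side
of~\eqref{eq:aug} unchanged and does not increase the right-hand side.
\end{proof}

Next, we state the standard hiding argument (cf.~\cite{NW,Vondrak}) in the form that
we need. For $1\leq t\leq k$, a \emph{$(\sigma,t,L)$-hidden family} consists of
functions $F_0,F_O\colon2^U\to[0,1]$, with $O$ ranging over the $k$-element subsets
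of $U$, such that $F_O(O)=1$, $F_0(S)\leq\sigma$ for $|S|\leq k$, and
$F_O(S)=F_0(S)$ whenever $|S\cap O|<t$ or $|S|\geq L$.

\begin{lem}\label{lem:hide}
For every $(\sigma,t,L)$-hidden family and every randomized algorithm with at most
$Q$ queries, there is a set $O$ such that the expected value obtained on $F_O$ is at
most
\[
\sigma+(Q+1)\Bigl(\frac{\e kL}{tn}\Bigr)^{t}.
\]
\end{lem}

\begin{proof}
We may assume that the algorithm respects the query bound and returns a feasible set
on every input. Fix its random bits, run it on $F_0$, and list its queries and its
output. Choose $O$ uniformly at random. A listed set $S$ with $|S|<L$ satisfies
\[
\Pr[|S\cap O|\geq t]\leq\binom{k}{t}\Bigl(\frac{|S|}{n}\Bigr)^t
\leq\Bigl(\frac{\e kL}{tn}\Bigr)^t.
\]
If none of these at most $Q+1$ events occurs, then $F_O$ and $F_0$ agree on all
listed sets. In that case, the algorithm behaves identically on $F_O$ and obtains at
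most $\sigma$. Otherwise, it obtains at most~$1$. Averaging over $O$ and the random
bits proves the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
In view of Proposition~\ref{prop:upper}, only the lower bound remains. Let
$\eta:=\varepsilon/(2k)$ and
\begin{equation}\label{eq:family}
F_0(S):=\min\{1,g(|S|)+\eta|S|\},\qquad F_O(S):=\min\{1,f_O(S)+\eta|S|\}.
\end{equation}
By Lemmas~\ref{lem:critical} and~\ref{lem:pad}, this is a
$(\rho_{k,\ell}+\varepsilon/2,\ \ell+2,\ 2k/\varepsilon)$-hidden family with
$F_O\in\F_{\gamma,\alpha}$ for all~$O$. By Lemma~\ref{lem:hide}, guaranteeing
$\rho_{k,\ell}+\varepsilon$ requires
$(Q+1)\bigl(\frac{2\e k^2}{\varepsilon(\ell+2)n}\bigr)^{\ell+2}\geq\varepsilon/2$.
\end{proof}

For an exponential bound, we let $k$ and $\ell$ grow linearly with $n$.

\begin{prop}\label{prop:exp}
For every $\varepsilon\in(0,1)$ and all sufficiently large $n$, there are
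$k=\Theta(n)$ and a $(\rho^\ast+\varepsilon,t,L)$-hidden family with
$F_O\in\F_{\gamma,\alpha}$ for all $O$ and
$(\frac{\e kL}{tn})^t\leq2^{-\Omega(n)}$.
\end{prop}

\begin{proof}
Choose $\delta\in(0,1)$ with
$\frac{\gamma}{\alpha}(1-\e^{-\alpha/(1-\delta)})<\rho^\ast+\varepsilon/2$. Let
$k:=\lfloor\varepsilon\delta n/(4\e)\rfloor$ and $\ell:=\lfloor\delta k\rfloor$. For
large~$n$, we have $\ell\leq k-2$ and
\[
\rho_{k,\ell}\leq\frac{\gamma}{\alpha}\bigl(1-\lambda_{k-\ell}^{\,k}\bigr)
\leq\rho^\ast+\frac{\varepsilon}{2},
\]
because $\lambda_{k-\ell}^{\,k}\to\e^{-\alpha/(1-\delta)}$. The
family~\eqref{eq:family} has $t=\ell+2\geq\delta k$ and $L=2k/\varepsilon$. Hence
$\frac{\e kL}{tn}\leq\frac{2\e k}{\varepsilon\delta n}\leq\frac12$ and $t=\Omega(n)$.
\end{proof}

Theorem~\ref{thm:main}(ii) follows from Lemma~\ref{lem:hide} and
Proposition~\ref{prop:exp}, applied with $\varepsilon/2$.

\subsection{$\gamma$-$\alpha$-Augmentability on Set Systems}\label{sec:coverage}

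To obtain explicit hard instances, we build the same jump into a transformation of a
coverage function. For $\eta\in(0,1)$, let $h_\eta(1):=1$ and
\[
h_\eta(z):=\frac{\gamma}{\alpha}
\Bigl(1-\Bigl(1-\frac{z}{1-\eta}\Bigr)_+^{\alpha}\Bigr)
\qquad\text{for }0\leq z<1.
\]

\begin{lem}\label{lem:coverage}
If $c$ is an $(\eta^2/\alpha)$-fine coverage function, then
$h_\eta\circ c\in\F_{\gamma,\alpha}$.
\end{lem}

\begin{proof}
The function $f:=h_\eta\circ c$ is monotone. Fix a pair $(X,Y)$ and let $m:=|Y|$,
$z:=c(X)$, and $\delta:=\Delta_c(X,Y)$. Then $\delta\leq\eta^2/\alpha$ and
$c(X\cup Y)\leq z+m\delta$. If $z\geq1-\eta$, then $f(X)\geq\gamma/\alpha$
and~\eqref{eq:aug} is trivial. Otherwise, let $a:=1-\eta-z>0$,
$D:=(\frac{a}{1-\eta})^\alpha$, and $\varphi(x):=1-(1-x)_+^\alpha$. We have
$\gamma D=\gamma-\alpha f(X)$ and
\begin{equation}\label{eq:increment}
h_\eta(z+x)-h_\eta(z)\geq\frac{\gamma}{\alpha}D\,\varphi(x/a)
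\qquad\text{for }0\leq x\leq1-z,
\end{equation}
with equality if $z+x<1$.

First, suppose that $c(X\cup Y)=1$. Then $m\delta\geq1-z\geq\eta$, which gives
$\alpha/m\leq\alpha\delta/\eta\leq\eta$. Moreover,
$a\leq(1-\eta)(1-z)\leq(1-\eta)m\delta$. Since $\ln(1-x)\geq-x/(1-\eta)$ for
$x\in[0,\eta]$, we obtain
\[
(1-\delta/a)_+^\alpha\leq\exp\Bigl(-\frac{\alpha}{(1-\eta)m}\Bigr)
\leq1-\frac{\alpha}{m}.
\]
By~\eqref{eq:increment}, this yields
$m\Delta_f(X,Y)\geq\gamma D=\gamma-\alpha f(X)$, as required.

Now suppose that $c(X\cup Y)<1$. We claim that $m\varphi(x)\geq\gamma\varphi(mx)$ for
all $x\geq0$. For $\alpha\geq1$, this holds because $\varphi$ is concave with
$\varphi(0)=0$. For $\alpha<1$, it follows from
$\alpha\min\{x,1\}\leq\varphi(x)\leq\min\{x,1\}$ and $\gamma\leq\alpha$.
Using~\eqref{eq:increment} and its equality case, we get
\[
m\Delta_f(X,Y)\geq\gamma\cdot\frac{\gamma}{\alpha}D\,\varphi(m\delta/a)
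\geq\gamma\bigl(f(X\cup Y)-f(X)\bigr),
\]
and~\eqref{eq:easy} completes the proof.
\end{proof}

We use the following gap version of the hardness of maximum coverage.

\begin{thm}[{\cite[proof of Theorem~5.3]{Feige}}]\label{thm:feige}
For every $\theta\in(1-1/\e,1)$, given $k$ and a family $U$ of subsets of a finite
set $W$, it is NP-hard to distinguish the case that some $k$ members cover $W$ from
the case that every $k$ members cover at most $\theta|W|$ points.
\end{thm}

\begin{lem}\label{lem:np}
Let $\delta>0$, let $h\colon[0,1]\to[0,1]$ be non-decreasing and continuous at
$1-1/\e$ with $h(1)=1$, and let $\sigma>h(1-1/\e)$. If a deterministic
polynomial-time algorithm, given the set family, guarantees the fraction $\sigma$ on
$h\circ c$ for all $\delta$-fine coverage functions $c$, then
$\mathrm{P}=\mathrm{NP}$.
\end{lem}

\begin{proof}
Choose a rational $\theta\in(1-1/\e,2/3)$ with $h(\theta)<\sigma$, and let
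$s:=\lceil3/\delta\rceil$. We decide the problem of Theorem~\ref{thm:feige}, using
exhaustive search if $k\leq s$. For $k>s$, we do the following for each
$Z\subseteq U$ with $|Z|=s$. If $Z$ covers more than $\theta|W|$ points, we accept.
Otherwise, the set $W'$ of uncovered points has size at least $|W|/3$. We keep the
members that contain at most $|W|/s\leq\delta|W'|$ points of $W'$ and restrict them
to $W'$. We run the algorithm on this $\delta$-fine instance with cardinality $k-s$,
or select all members if fewer than $k-s$ were kept. We accept if the selection
covers more than $\theta|W'|$ points of $W'$.

If we accept, then at most $k$ members cover more than $\theta|W|$ points.
Conversely, suppose that $k$ members cover $W$. Order them greedily and let $Z$
consist of the first $s$. The $s$-th member covers at most $|W|/s$ new points, so
every later member contains at most $|W|/s$ points of $W'$. Unless we accept $Z$
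immediately, all later members are kept, and the restricted instance has optimum
$h(1)=1$. The selection then has value at least $\sigma>h(\theta)$, and we accept.
\end{proof}

Since $h_\eta(1-1/\e)\to\rho^\ast$ as $\eta\to0$, Lemmas~\ref{lem:coverage}
and~\ref{lem:np} prove Theorem~\ref{thm:main}(iii), with $h=h_\eta$ and
$\delta=\eta^2/\alpha$ for sufficiently small $\eta$.

\section{$T$-Augmentability}\label{sec:rules}

We turn to Theorem~\ref{thm:rules} and fix an augmentation rule $T$. The rule applies
to the optimum and also to all of its subsets, and together these conditions may
force more progress than any single one. We first compute the progress that they
force.

A \emph{chain of length $N\geq1$} is a sequence $0\leq x_0\leq\dots\leq x_N=1$ with
\begin{equation}\label{eq:chain}
x_{i+1}\geq T_{j-i}(x_i,x_j)\qquad\text{for all }0\leq i<j\leq N.
\end{equation}
By (R1), the arithmetic progression from any $u\in[0,1]$ to $1$ is a chain. Every
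tail $(x_i,\dots,x_N)$ of a chain, with $i<N$, is a chain. By (R2), appending a $1$ to
a chain yields a chain, and so does taking the pointwise infimum of a non-empty
family of chains of equal length. Hence, there is a least chain $x^{N,u}$ of length
$N$ among those with first entry at least $u$, and $x_0^{N,u}=u$. We define
\[
P_N(u):=x_1^{N,u},
\]
and we write $P_N^{\,r}$ for the $r$-fold iterate of $P_N$. The observations above
show that $P_N(u)$ is non-decreasing in $u$, non-increasing in $N$, and satisfies
\begin{equation}\label{eq:Pbounds}
u\leq T_N(u,1)\leq P_N(u)\leq u+\frac{1-u}{N}.
\end{equation}

\begin{lem}\label{lem:greedyP}
For all $f\in\F_T$ and all $k$, we have $f(\gr_k)\geq P_k^{\,k}(0)\cdot f(\opt_k)$.
\end{lem}

\begin{proof}
By monotonicity and homogeneity, we may assume that an optimum $O$ satisfies $|O|=k$
and $f(O)=1$. Let $\bar f:=\min\{f,1\}$ and $s<k$. Starting from $X_0:=\gr_s$, add the
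$m\in\{1,\dots,k\}$ elements of $O\setminus X_0$ one at a time, always choosing one
that increases $f$ the most. This gives sets $X_0\subset\dots\subset X_m$. For $i<j$,
the element added to $X_i$ is a best element of $X_j\setminus X_i$, and thus
\[
f(X_{i+1})\geq T_{j-i}\bigl(f(X_i),f(X_j)\bigr)
\geq T_{j-i}\bigl(\bar f(X_i),\bar f(X_j)\bigr).
\]
The right-hand side is at most $1$, and $\bar f(X_m)=1$. Hence
$(\bar f(X_0),\dots,\bar f(X_m))$ is a chain, and
\[
\bar f(\gr_{s+1})\geq\bar f(X_1)\geq P_m\bigl(\bar f(\gr_s)\bigr)
\geq P_k\bigl(\bar f(\gr_s)\bigr).
\]
The statement follows by induction on $s$.
\end{proof}

The next lemma compares chains of different lengths. This is where (R3) enters.

\begin{lem}\label{lem:chains}
The following statements hold.
\begin{enumerate}
\item[(i)] Let $x$ be a chain of length $N$, and set $x_j:=1$ for $j>N$. Then
$x_{i+r}\geq T_m(x_i,x_{i+mr})$ for all integers $i,r\geq0$ and $m\geq1$. In
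particular, if $r$ divides $N$, then $(x_0,x_r,x_{2r},\dots,x_N)$ is a chain.
\item[(ii)] For $0\leq i<N$, we have $x_{i+1}^{N,u}=P_{N-i}(x_i^{N,u})$.
\item[(iii)] For $m\geq2$, $k\geq1$, and $r:=\lceil k/(m-1)\rceil$, we have
$P_m\leq P_k^{\,r}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The case $r=0$ follows from (R1). For $r\geq1$, run the recursion of (R3) with
$u=x_i$ and $v=x_{i+mr}$. The extended sequence satisfies~\eqref{eq:chain}, so (R2)
and induction give $x_{i+s}\geq u_s$ for $0\leq s\leq r$. Hence
$x_{i+r}\geq u_r\geq T_m(u,v)$.

(ii) Let $x:=x^{N,u}$, and obtain $x'$ by replacing the tail $(x_i,\dots,x_N)$ with
$x^{N-i,x_i}$. The old tail is a chain, so $x'\leq x$, and the two sequences agree up
to position~$i$. The inequalities~\eqref{eq:chain} that start at a position before $i$
remain valid, since their left-hand sides are unchanged and their right-hand sides do
not increase. The others hold because the new tail is a chain. Thus $x'$ is a chain,
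and minimality gives $x'=x$.

(iii) By (i), every $r$-th entry of $x^{mr,u}$ forms a chain of length $m$ that
starts at $u$. With (ii), we obtain
\[
P_m(u)\leq x_r^{mr,u}=\bigl(P_{(m-1)r+1}\circ\dots\circ P_{mr}\bigr)(u)
\leq P_k^{\,r}(u),
\]
because all indices in the composition are at least $k$.
\end{proof}

\subsection{A Critical Profile}

We obtain the least profile as a limit of least chains.

\begin{prop}\label{prop:profile}
The rule $T$ has a least profile $h_T$. It is continuous on $[0,1)$, and for rational
$z\in[0,1]$, the value $h_T(z)$ is the limit of $x_{zN}^{N,0}$ as $N\to\infty$ along
the factorials.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:chains}(i) and minimality, $x_{ri}^{rN,0}\geq x_i^{N,0}$. Hence the
stated limit exists. We call it $h(z)$ and observe that $h$ is non-decreasing. By
Lemma~\ref{lem:chains}(ii) and~\eqref{eq:Pbounds}, we have
$x_{i+1}^{N,0}-x_i^{N,0}\leq1/(N-i)$, and therefore
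\[
h(z')-h(z)\leq\frac{z'-z}{1-z'}\qquad\text{for rational }0\leq z\leq z'<1.
\]
Thus, $h$ extends continuously to $[0,1)$. Setting $h:=1$ on $[1,\infty)$, we obtain a
non-decreasing, right-continuous function on $[0,\infty)$. For rational $z$ and
$\delta$, inequality~\eqref{eq:profile} follows from Lemma~\ref{lem:chains}(i), with
$i=zN$ and $r=\delta N$, and the continuity of $T_m$. Approximating $z$ and $\delta$
from above extends it to real arguments. Hence $h$ is a profile.

Let $h'$ be any profile. Then $(h'(0),h'(1/N),\dots,h'(1))$ is a chain for every $N$,
so $h'\geq h$ at all rational points. Since $h'$ is non-decreasing and $h$ is
continuous on $[0,1)$, we have $h'\geq h$ everywhere.
\end{proof}

We can now relate the greedy algorithm to $h_T$. By Lemma~\ref{lem:chains}(iii), a
step of the least chain at distance $m$ from its end costs about $k/m$ greedy steps.
Summing these costs explains the argument $1-1/\e$.

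\begin{prop}\label{prop:limit}
We have $\liminf_{k\to\infty}P_k^{\,k}(0)\geq\rho_T$, and
$P_k^{\,k}(0)\geq T_2(0,1)$ for all $k\geq1$.
\end{prop}

\begin{proof}
Fix a rational $z\in(0,1-1/\e)$, and let $N$ be a factorial such that $zN$ is an
integer. By Lemma~\ref{lem:chains}(ii) and~(iii),
\[
x_{zN}^{N,0}=\bigl(P_{(1-z)N+1}\circ\dots\circ P_N\bigr)(0)\leq P_k^{\,s}(0),
\]
where
\[
s:=\sum_{m=(1-z)N+1}^{N}\Bigl\lceil\frac{k}{m-1}\Bigr\rceil
\leq N+k\sum_{j=(1-z)N}^{N-1}\frac1j.
\]
As $N\to\infty$, the last sum tends to $\ln\frac{1}{1-z}<1$. For each sufficiently
large $N$, we therefore have $s\leq k$ for all sufficiently large $k$. Since
$P_k(u)\geq u$, this gives $\liminf_kP_k^{\,k}(0)\geq x_{zN}^{N,0}$. The first
statement follows from Proposition~\ref{prop:profile} by letting $N\to\infty$ and
then $z\to1-1/\e$. The second follows from Lemma~\ref{lem:chains}(iii) with $m=2$
and~\eqref{eq:Pbounds}.
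\end{proof}

The same profile transfers hard instances from $\F_{1,1}$ to $\F_T$.

\begin{lem}\label{lem:transfer}
If $h$ is a profile of $T$ and $c\in\F_{1,1}$, then $h\circ c\in\F_T$.
\end{lem}

\begin{proof}
Monotonicity is clear. For a pair $(X,Y)$, let $m:=|Y|$, $z:=c(X)$, and
$\delta:=\Delta_c(X,Y)$. Then $c(X\cup Y)\leq z+m\delta$, and so
\[
\max_{y\in Y}h\bigl(c(X\cup\{y\})\bigr)=h(z+\delta)
\geq T_m\bigl(h(z),h(z+m\delta)\bigr)
\geq T_m\bigl(h(c(X)),h(c(X\cup Y))\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rules}]
The least profile exists by Proposition~\ref{prop:profile}.

(i) By Lemma~\ref{lem:greedyP} and Proposition~\ref{prop:limit}, the greedy algorithm
guarantees the fraction $\rho_T-o(1)$ as $k\to\infty$, and the fraction $T_2(0,1)$
for every $k$. Conversely, take $f_O$ from Lemma~\ref{lem:critical} with
$\gamma=\alpha=1$, $\ell=0$, and $n\geq2k$. By Lemma~\ref{lem:transfer},
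$h_T\circ f_O\in\F_T$, and its optimum is~$1$. As in Corollary~\ref{cor:greedy}, the
greedy algorithm may avoid $O$. It then obtains $h_T(1-(1-1/k)^k)$, which tends to
$\rho_T$. Finally, if $T_2(0,1)=0$, then $T_m(0,1)=0$ for all $m\geq2$. In this case,
the indicator function of $[1,\infty)$ is a profile, so $\rho_T=0$ and the
approximation ratio is infinite.

(ii) Choose $\varepsilon'\in(0,1/\e)$ with
$h_T(1-1/\e+\varepsilon')\leq\rho_T+\varepsilon/2$. Take the family of
Proposition~\ref{prop:exp} for $\gamma=\alpha=1$ and $\varepsilon'$, and compose each
function with $h_T$. We obtain a $(\rho_T+\varepsilon/2,t,L)$-hidden family, and
$h_T\circ F_O\in\F_T$ by Lemma~\ref{lem:transfer}. Lemma~\ref{lem:hide} now gives the
statement.

(iii) Coverage functions belong to $\F_{1,1}$, so Lemmas~\ref{lem:transfer}
and~\ref{lem:np} apply.
\end{proof}

\subsection{Comparing Function Classes}

It remains to relate augmentation rules to the classes $\F_{\gamma,\alpha}$. The
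following lemma provides a large supply of rules.

\begin{lem}\label{lem:target}
Let $w(u,v)$ be continuous, positively homogeneous, and non-decreasing in both
arguments, with $u\leq w(u,v)\leq v$ for $0\leq u\leq v$. Then
$T_m(u,v):=u+\frac{w(u,v)-u}{m}$ is an augmentation rule.
\end{lem}

\begin{proof}
Only (R3) needs an argument. Let $\bar w:=w(u,v)$. Since $w(u_i,v)\geq\bar w$, we
have $\bar w-u_{i+1}\leq(1-\frac{1}{mr-i})(\bar w-u_i)$. These factors are
non-negative and telescope, so $\bar w-u_r\leq(1-\frac1m)(\bar w-u)$. This is
equivalent to $u_r\geq T_m(u,v)$.
\end{proof}

\begin{prop}\label{prop:linear}
For all $\gamma\in(0,1]$ and $\alpha\geq\gamma$, there is an augmentation rule $T$
with $\F_{\gamma,\alpha}\subseteq\F_T$ and $\rho_T=\rho^\ast$.
\end{prop}

\begin{proof}
For $\alpha\leq1$, apply Lemma~\ref{lem:target} with
$w(u,v):=\max\{u,\gamma v+(1-\alpha)u\}$. Then $\F_T=\F_{\gamma,\alpha}$, and
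$\rho_T=\rho^\ast$ by Corollary~\ref{cor:greedy} and Theorem~\ref{thm:rules}(i).

For $\alpha>1$, let $\mu_m:=\frac{m-1}{m-1+\alpha}$ and
\[
T_m(u,v):=u+\frac{(\gamma v-\alpha u)_+}{m-1+\alpha}
=\max\Bigl\{u,\ \mu_mu+\frac{\gamma v}{m-1+\alpha}\Bigr\}.
\]
These two expressions and~\eqref{eq:easy} give (R1), (R2), and
$\F_{\gamma,\alpha}\subseteq\F_T$. An application of $T_m(\cdot,v)$ multiplies
$(\gamma v-\alpha u)_+$ by $\mu_m$, so (R3) follows from
$\prod_{j=(m-1)r+1}^{mr}\mu_j\leq\mu_m$. For $m=1$, both sides of this inequality
vanish. For $m\geq2$, the polynomial
$\pi(x):=\prod_{j=(m-1)r+1}^{mr}(1+\frac{x}{j-1})$ is convex on $[0,\infty)$ with
$\pi(0)=1$ and $\pi(1)=1+\frac{1}{m-1}$. Hence $\pi(\alpha)\geq1+\frac{\alpha}{m-1}$,
which is the required inequality after taking reciprocals.

By Lemma~\ref{lem:greedyP}, \eqref{eq:Pbounds}, and Corollary~\ref{cor:greedy}, the
largest fraction that the greedy algorithm guarantees on $\F_T$ at cardinality
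$k\geq2$ lies between $\frac{\gamma}{\alpha}(1-\mu_k^k)$ and $\rho_{k,0}$. Both tend
to $\rho^\ast$.
\end{proof}

\begin{prop}\label{prop:power}
For every augmentation rule $T$ and every $p\geq1$, there is an augmentation rule
$T'$ with $\F_{T'}=\{f^p\mid f\in\F_T\}$ and $\rho_{T'}=\rho_T^{\,p}$. In particular,
some rule $T'$ with $\rho_{T'}=(1-1/\e)^2$ satisfies
$\F_{T'}\nsubseteq\tilde\F_{\gamma,\alpha}$ for all $\gamma$ and $\alpha$.
\end{prop}

\begin{proof}
Let $T'_m(u,v):=T_m(u^{1/p},v^{1/p})^p$. The upper bound in (R1) follows from the
convexity of $x\mapsto x^p$, and all other properties are inherited from $T$. The
$T'$-augmentable functions and the profiles of $T'$ are exactly the $p$-th powers of
those of $T$.

For the second statement, take $p=2$ and the rule with $\F_T=\F_{1,1}$. Then
$f(X)=|X|^2$ belongs to $\F_{T'}$ on every ground set. For $n>1/\gamma$, it
violates~\eqref{eq:aug} at $X=\gr_0=\emptyset$ and $Y=U$, as observed in~\cite{DW}.
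\end{proof}

Our last example shows what is gained by applying the rule to all sets. It consists
of the $\gamma$-$1$-augmentable functions that, in addition, make submodular progress
until their value has doubled. The bound of~\cite{DW} for $\F_{\gamma,1}$ gives the
fraction $\gamma(1-1/\e)$. At large cardinalities, the factor $\gamma$ disappears.

\begin{prop}\label{prop:local}
Let $\gamma\in(0,1]$, and let $T$ be the rule of Lemma~\ref{lem:target} for
$w(u,v):=\max\{\gamma v,\min\{2u,v\}\}$. Then $\rho_T=1-1/\e$, although $k$
iterations of $T_k(\cdot,1)$, starting from $0$, reach at most $\gamma$.
\end{prop}

\begin{proof}
We have $w(u,1)-u\leq\gamma$ for $u\leq\gamma$. By induction, the $i$-th iterate is at
most $i\gamma/k$ for $i\leq k$, which proves the second statement.

Let $h:=h_T$. By (R1), the concave function $\min\{z,1\}$ is a profile, so
$h(z)\leq z$. For $\delta>0$ and $m\geq1/\delta$, inequality~\eqref{eq:profile} gives
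$h(\delta)\geq T_m(0,1)=\gamma/m>0$. Now let $z\in(0,1)$. By continuity,
$h(z+\delta)\leq2h(z-\delta)$ for all sufficiently small $\delta>0$. For these
$\delta$, inequality~\eqref{eq:profile} with $m=2$ becomes
\[
h(z)\geq\frac{h(z-\delta)+h(z+\delta)}{2}.
\]
A continuous function with this local midpoint property is concave, so $h$ is concave
on $[0,1)$. Let $y:=\lim_{z\uparrow1}h(z)>0$. Letting $\delta\to0$ in
$h(1-\delta)\geq T_2(h(1-2\delta),1)$ yields $y\geq w(y,1)\geq\min\{2y,1\}$, and thus
$y=1$. Concavity now gives $h(z)\geq z$ on $[0,1)$, and hence $\rho_T=1-1/\e$.
\end{proof}

\section{Outlook}

On $\gamma$-$\alpha$-augmentable functions, the ratio
$\frac{\alpha}{\gamma}\cdot\frac{\e^{\alpha}}{\e^{\alpha}-1}$ is the threshold of
efficient approximation, and the greedy algorithm remains asymptotically optimal on
every class defined by an augmentation rule. These classes do not give a full
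characterization of greedy approximability. In particular, they generalize
$\F_{\gamma,\alpha}$, and we make no claim that they cover the weak classes
$\tilde\F_{\gamma,\alpha}$.

Three questions remain. First, Theorem~\ref{thm:rules} determines the ratio only in
the limit of large cardinalities, and we do not know an analogue of
Theorem~\ref{thm:tradeoff} for general rules. Second, our comparison of chains of
different lengths depends on (R3), and it is open whether the greedy algorithm stays
optimal without this condition. Third, our hard instances do not address weighted
rank functions of independence systems, on which the greedy ratio improves to
$\alpha/\gamma$~\cite{DW}. It would be interesting to find the best ratio achievable
with polynomially many value queries on that subclass.

\end{document}
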